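\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\smin}{s_{\min}}
\begin{document}

\title{\bf A short proof of uniform consistency for mark-specific treatment effects with censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qu, Lv and Sun proposed a kernel estimator of the effect of a treatment on a censored failure time that carries a continuous mark, and gave its uniform rate of convergence. This paper derives that rate from first principles. The main step is a finite-sample inequality: the expected chi-square distance between the Kaplan--Meier weights and the true censoring weights, summed over the whole sample, is bounded by a constant. It follows from two moments of the binomial distribution and replaces all asymptotic theory for the Kaplan--Meier estimator. The proof covers every kernel of bounded variation allowed by the theorem, and remains valid in the right tail, where the Kaplan--Meier estimator need not be root-$n$ consistent. The same argument gives asymptotic normality, with a corrected bias term.
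\end{abstract}

{\it Keywords:} Chi-square distance; Inverse probability weighting; Kaplan--Meier estimator; Kernel smoothing.

\section{Introduction}

Treatment effects are often estimated from survival data by weighting each observed failure by the inverse of its probability of being observed. These probabilities are unknown and are usually taken from the Kaplan--Meier estimator. Any analysis of such a method must therefore show that estimating the weights does little harm.

\subsection{Motivation and contributions}

In HIV prevention trials, an infection time comes with a continuous mark, such as the sensitivity of the infecting virus to an antibody. The mark is seen only when the infection is. \citet{QLS2026} defined a mark-specific treatment effect $\tau(v)$ for such data and estimated it by weighted kernel smoothing with bandwidth $h$. Their Theorem 1 gives the uniform rate $\sqrt{\log n/(nh)}+h^2+n^{-1/2}$, and their Theorem 2 gives pointwise asymptotic normality. Their proof splits the numerator of the estimator into three terms and the first of these into three more. It handles the estimated weights by quoting a martingale representation of the Kaplan--Meier estimator. We ask:

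{\it Can the uniform rate be proved directly, with no limit theorem for the Kaplan--Meier estimator and no empirical process theory?}

It can, and our contributions are the following.

First, let $w_i$ and $\widehat w_i$ be the true and estimated weights in one treatment group, and let $\smin$ be a lower bound for the probability of observing a failure. We show that, for every sample size,
\begin{equation}\label{key}
\E\sum_{i\ \mathrm{uncensored}}\frac{(\widehat w_i-w_i)^2}{\widehat w_i}\le \smin^{-3}.
\end{equation}
The reason is a cancellation. A stretch of time that precedes exactly $r$ of the failure times contributes an error proportional to $1/r$, and this error is passed on to only $r$ weights.

Second, we deduce the uniform rate. By \eqref{key} and the Cauchy--Schwarz inequality, estimating the weights costs $O_p((nh)^{-1/2})$ at all marks simultaneously. What remains is a sum of independent variables, for which a union bound suffices. Asymptotic normality follows from the same estimates.

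Third, the proof avoids two steps of the original argument that the stated conditions do not support. One takes the kernel to be Lipschitz, although only bounded variation is assumed. The other takes the Kaplan--Meier estimator to be root-$n$ consistent over the whole follow-up period, which can fail. We also show by example that the $h^2$ term in the rate is valid in general only away from the two ends of the mark interval, and that the bias in the normal limit needs an extra term.

\subsection{Related works}

The usual analysis of censored kernel regression compares the estimator with its version based on the true weights, and we do the same. Apart from \citet{QLS2026}, the closest work is that of \citet{MV2007}, who obtain exact almost sure rates for a similar estimator. They combine the empirical process method of \citet{EM2005} with strong consistency results for the Kaplan--Meier estimator. They either cut off the right tail or impose a tail condition tied to the bandwidth. \citet{L2008} also relies on \citet{EM2005}, and controls the tail by weighted Kaplan--Meier bounds under an integrability condition; weighted results of this kind go back to \citet{G1983}. The finite-sample inequalities of \citet{G2019} require a positive probability of being at risk at the end of follow-up, and that probability is zero here.

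Several of our ingredients are known. One of the two moment bounds behind \eqref{key} says that an estimated weight has mean at most one. This is a version of the inequality of \citet{M1985}. We work with the ratio of the Kaplan--Meier estimator to its target, whose martingale structure is classical \citep{G1980}; see \citet{Y1992} for mean square bounds on its reciprocal. The inverse binomial moment we use appears in \citet{CS1972}, and chi-square bounds on the error of inverse weighting have been used for propensity scores by \citet{DK2023}. Our treatment of the kernel sum is the standard combination of a grid, monotonicity and an exponential bound, in the spirit of \citet{HJS1988}. The exponential bound is the one used by \citet{QLS2026}, and centering at a ratio of expectations follows \citet{EM2005}. What we have not seen elsewhere is \eqref{key} and the resulting proof. None of the results above is assumed in it.

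\subsection{Organization of the article}

Section \ref{IE} recalls the model and the estimator, and Section \ref{AP} states the theorems. Section \ref{EX} gives two examples that delimit them, and Section \ref{CO} concludes. The Appendix contains the proofs.

\section{Main results}

\subsection{Identification and estimation}\label{IE}

The model, the estimator and Conditions 1--3 are those of \citet{QLS2026}. Let $A\in\{0,1\}$ be the treatment, with $\PP(A=1)=\pi$. Let $V(a)\in[0,1]$ be the potential mark under treatment $a$, and $T(a,v)\ge0$ the potential failure time under treatment $a$ and mark $v$. The target is
$$
\tau(v)=\tau_1(v)-\tau_0(v),\qquad \tau_a(v)=\E[T(a,v)].
$$
Write $T$ and $V$ for the actual failure time and mark, $C\ge0$ for the censoring time, $Y=\min\{T,C\}$ and $\Delta=I(T\le C)$. The data are $n$ independent copies of $(Y,\Delta,\Delta V,A)$. Put $S_a(t)=\PP(C\ge t\mid A=a)$, and let $f_a(v)$ be the density of $V$ given $A=a$.

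{\bf Condition 1} (Identification). For $a\in\{0,1\}$:\\
(i) $T(a,v)$ is independent of $A$, and is independent of $V(a)$ given $A=a$.\\
(ii) There is no interference between subjects.\\
(iii) $V=V(a)$ when $A=a$, and $T=T(a,v)$ when $A=a$ and $V(a)=v$.\\
(iv) $0<\pi<1$, $f_a(v)>f_{\min}>0$ on $[0,1]$, and $S_a(T)>\smin>0$ almost surely.\\
(v) Given $A$, the censoring time $C$ is independent of $(T,V)$.

Parts (i)--(iii) enter only through the usual identification step,
$$
\tau_a(v)=\E[T(a,v)\mid A=a,V(a)=v]=\E[T\mid A=a,V=v].
$$
Let $L$ be the follow-up time, so that no failure is observed after $L$. Parts (iv) and (v) give $\smin\PP(T>L)\le\PP(T>L,\Delta=1)=0$. Hence $T\le L$ almost surely.

For a kernel $K$ and a bandwidth $h$, write $k_v(u)=K((u-v)/h)$. The estimator is $\widehat\tau=\widehat\tau_1-\widehat\tau_0$, where
$$
\widehat\tau_a(v)=\frac{\sum_{i:A_i=a,\,\Delta_i=1}Y_i\,k_v(V_i)/\widehat S_a(Y_i)}{\sum_{i:A_i=a,\,\Delta_i=1}k_v(V_i)/\widehat S_a(Y_i)}
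$$
and $0/0=0$. Here $\widehat S_a$ is the Kaplan--Meier estimator
$$
\widehat S_a(t)=\prod_{u<t}\bigg(1-\frac{\#\{i:A_i=a,\ Y_i=u,\ \Delta_i=0\}}{\#\{i:A_i=a,\ Y_i\ge u\}}\bigg).
$$

\subsection{Asymptotic properties}\label{AP}

Let $f_a(t,v)=f_a(t|v)f_a(v)$ be the density of $(T,V)$ given $A=a$.

{\bf Condition 2} (Smoothing). Both $\tau_a(v)$ and $f_a(t,v)$ are twice continuously differentiable in $v\in[0,1]$, and $f_a(t,v)$ is Lipschitz on $[0,L]\times[0,1]$.

{\bf Condition 3} (Kernel and bandwidth). $K$ is a symmetric probability density of bounded variation supported on $[-1,1]$. As $n\to\infty$, $h\to0$ and $nh/\log n\to\infty$.

The law of $C$ may have atoms. Since $T$ has a density, almost surely no failure time is tied with another failure time or with a censoring time. The left- and right-continuous versions of $\widehat S_a$ therefore give the same $\widehat\tau$.

To separate the random error from the smoothing bias, define the nonrandom functions
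$$
\bar\tau_a(v)=\frac{\E[Tk_v(V)\mid A=a]}{\E[k_v(V)\mid A=a]},\qquad \bar\tau(v)=\bar\tau_1(v)-\bar\tau_0(v).
$$

\begin{theorem}\label{th1}
Suppose that Conditions 1--3 hold. Then
\begin{equation}\label{stoch}
\sup_{v\in[0,1]}|\widehat\tau(v)-\bar\tau(v)|=O_p\bigg(\sqrt{\frac{\log n}{nh}}\bigg),
\end{equation}
and, for every interval $[b_L,b_U]\subset(0,1)$,
\begin{equation}\label{rate}
\sup_{v\in[b_L,b_U]}|\widehat\tau(v)-\tau(v)|=O_p\bigg(\sqrt{\frac{\log n}{nh}}+h^2\bigg).
\end{equation}
\end{theorem}

Statement \eqref{rate} is Theorem 1 of \citet{QLS2026}, whose additional term $n^{-1/2}$ is dominated by the first one. They write $[b_L,b_U]\subset[0,1]$, but the bias expansion in their proof is an interior one, and Example 2 below shows that \eqref{rate} can be false when $b_L=0$. Intervals containing $0$ or $1$ are still covered by \eqref{stoch}: on such an interval, \eqref{rate} holds if and only if the nonrandom quantity $\sup|\bar\tau-\tau|$ is of the stated order.

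For the limiting distribution, put $\nu_0=\int x^2K(x)dx$, $\nu_1=\int K^2(x)dx$ and
$$
\beta_a(v)=\nu_0\bigg\{\frac{\tau_a''(v)}{2}+\frac{\tau_a'(v)f_a'(v)}{f_a(v)}\bigg\},\qquad
\sigma_a^2(v)=\frac1{f_a(v)}\int_0^L\frac{\{t-\tau_a(v)\}^2f_a(t|v)}{S_a(t)}\,dt.
$$

\begin{theorem}\label{th2}
Suppose that Conditions 1--3 hold, and fix $v\in(0,1)$. Then
$$
\sqrt{nh}\,\{\widehat\tau(v)-\bar\tau(v)\}\stackrel{d}{\longrightarrow}
N\bigg(0,\ \nu_1\bigg\{\frac{\sigma_1^2(v)}{\pi}+\frac{\sigma_0^2(v)}{1-\pi}\bigg\}\bigg).
$$
If $nh^5=O(1)$, then $\bar\tau(v)$ may be replaced by $\tau(v)+h^2\{\beta_1(v)-\beta_0(v)\}$.
\end{theorem}

Theorem 2 of \citet{QLS2026} has the same variance and is centered at $\tau(v)+\nu_0\tau''(v)h^2/2$. Its proof assumes $nh^2\to\infty$ and $nh^5\to0$. Under the second of these assumptions all terms of order $h^2$ are negligible, so their statement follows from Theorem \ref{th2}. For larger bandwidths one cannot in general omit $\tau_a'f_a'/f_a$, the familiar design term in the bias of a Nadaraya--Watson estimator \citep{FG1996}.

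\section{Two toy examples}\label{EX}

In both examples $L=1$, and $T(a,v)$ is the $U$-quantile of $f_a(\cdot|v)$, where $U$ is uniform on $[0,1]$ and $U,V(0),V(1),A,C$ are independent. Conditions 1 and 2 hold in both. The examples play no part in the proofs.

{\it Example 1 (the largest error in the weights).} Let $f_a(t,v)=3(1-t)^2$ and $S_a(t)=1-t/2$ for $t,v\in[0,1]$. Consider a group of size $m$ and put $\delta=m^{-1/3}$. The intervals
$$
(1-3\delta,1-2\delta],\qquad(1-2\delta,1-\delta],\qquad(1-\delta,1]
$$
have probabilities $19/m$, $7/m$ and $1/m$ under the law of $T$. The probability that they contain exactly one, zero and one of the $T_i$ therefore has a positive limit. Given this event, both subjects are uncensored with probability at least $1/4$. Then $\widehat S_a$ takes the same value at their two failure times, while $S_a$ and $1/S_a$ each change by at least $\delta/2$. So, with probability bounded away from zero,
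$$
\sup_{t\le L}|\widehat S_a(t)-S_a(t)|\ge \frac{m^{-1/3}}4\quad\text{and}\quad\max_i|\widehat w_i-w_i|\ge \frac{m^{-1/3}}4.
$$
This is of larger order than $n^{-1/2}$. It is also of larger order than $(\log n/n)^{2/5}$, the rate \eqref{rate} at the best bandwidth. Bounding the error of each weight by the largest such error thus cannot prove Theorem \ref{th1}.

{\it Example 2 (the bias).} Let $f_0(t,v)=1$, $f_1(v)=v+1/2$ and $f_1(t|v)=1+v(2t-1)$ for $t,v\in[0,1]$. Take $C=1$ and $h=n^{-1/5}$. Then $\tau(v)=v/6$, and direct integration gives
$$
\bar\tau(0)-\tau(0)=\frac h3\int_0^1xK(x)dx+O(h^2),\qquad
\bar\tau(v)-\tau(v)=\frac{\nu_0h^2}{6v+3}\quad(h\le v\le1-h).
$$
By \eqref{stoch}, the error of $\widehat\tau(0)$ has exact order $n^{-1/5}$, so \eqref{rate} fails for $b_L=0$. At an interior point, Theorem \ref{th2} shows that the limit law of $\sqrt{nh}\{\widehat\tau(v)-\tau(v)\}$ has mean $\nu_0/(6v+3)\neq0$, although $\tau''=0$.

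\section{Conclusion}\label{CO}

Measuring the error of the Kaplan--Meier weights in chi-square distance reduces the uniform rate of \citet{QLS2026} to a binomial calculation, a union bound and the Cauchy--Schwarz inequality. Inequality \eqref{key} does not involve the kernel, so it is available for other local averages as well. We have not treated the Gaussian approximation behind their tests, or data-driven bandwidths. A further question is whether \eqref{key} has an equally simple analogue when censoring depends on continuous covariates.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

We condition throughout on the assignments $A_1,A_2,\dots$. For almost every assignment sequence, the two groups are then independent i.i.d.\ samples whose sizes satisfy $n_1/n\to\pi$ and $n_0/n\to1-\pi$. Boundedness in probability and convergence to a fixed law carry over to the unconditional distribution by dominated convergence.

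Fix a group $a$, number its subjects $1,\dots,m$, and let $(T,V,C)$ refer to a generic member. Define
$$
w_i=\frac{\Delta_i}{S_a(T_i)},\qquad \widehat w_i=\frac{\Delta_i}{\widehat S_a(T_i)},\qquad d_i=\frac{(\widehat w_i-w_i)^2}{\widehat w_i},
$$
all three being zero when $\Delta_i=0$. Let $\mathcal T$ be the $\sigma$-field generated by all the pairs $(T_i,V_i)$, observed or not. Given $\mathcal T$, the $C_i$ are i.i.d.\ with $\PP(C_i\ge t\mid\mathcal T)=S_a(t)$. In particular, $\E[w_i\mid\mathcal T]=1$.

\begin{lemma}\label{weights}
Relabel the subjects so that $0=T_0<T_1<\dots<T_m$, and put $s_j=S_a(T_j)$. For $1\le\ell\le m$,
\begin{equation}\label{one}
\E[d_\ell\mid\mathcal T]\le \smin^{-3}\sum_{j=1}^{\ell}\frac{s_{j-1}-s_j}{m-j+1}.
\end{equation}
Consequently $\E\sum_{\ell}d_\ell\le\smin^{-3}$, which is \eqref{key}.
\end{lemma}

{\it Proof.} If $B\sim\mathrm{Bin}(r-1,p)$ with $r\ge1$ and $p>0$, then
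\begin{equation}\label{bin}
\E\frac1{1+B}=\int_0^1(1-p+px)^{r-1}dx\le\frac1{rp}.
\end{equation}
Condition on $\mathcal T$ and on $\Delta_\ell=1$, and write $\E_\ell$ for the resulting expectation. The $C_i$ with $i\ne\ell$ keep their joint law. For $1\le j\le\ell$, put
$$
r_j=\#\{i\ge j:C_i\ge T_{j-1}\},\qquad q_j=\#\{i\ge j:C_i\ge T_j\},\qquad p_j=s_j/s_{j-1}.
$$
Both counts include subject $\ell$. Hence $r_j-1\sim\mathrm{Bin}(m-j,s_{j-1})$. Also $q_j-1\sim\mathrm{Bin}(r_j-1,p_j)$ given $\mathcal F_{j-1}=\sigma(\min\{C_i,T_{j-1}\}:i\le m)$.

Between $T_{j-1}$ and $T_j$ the risk set shrinks from $r_j$ to $q_j$ through censoring alone, so the Kaplan--Meier factors on this interval telescope to $q_j/r_j$. Thus $Z_j=\widehat S_a(T_j)/s_j$ satisfies
$$
Z_0=1,\qquad Z_j=Z_{j-1}\frac{q_j}{r_jp_j},\qquad 0<Z_j\le\frac1{\smin}.
$$
Both $Z_{j-1}$ and $r_j$ are determined by $\mathcal F_{j-1}$. By \eqref{bin} and the formula for a binomial mean,
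$$
\E_\ell[Z_j^{-1}\mid\mathcal F_{j-1}]\le Z_{j-1}^{-1},\qquad
\E_\ell[Z_j-Z_{j-1}\mid\mathcal F_{j-1}]=Z_{j-1}\frac{1-p_j}{r_jp_j}\le\frac{s_{j-1}-s_j}{\smin^2\,r_j}.
$$
The first relation gives $\E_\ell Z_\ell^{-1}\le1$. By \eqref{bin} again, $\E_\ell r_j^{-1}\le1/\{(m-j+1)\smin\}$, so the second relation bounds $\E_\ell Z_\ell-1$ by the right side of \eqref{one}. The event $\Delta_\ell=1$ has probability $s_\ell$ given $\mathcal T$, and on it $d_\ell=(Z_\ell+Z_\ell^{-1}-2)/s_\ell$. Therefore
$$
\E[d_\ell\mid\mathcal T]=(\E_\ell Z_\ell-1)+(\E_\ell Z_\ell^{-1}-1),
$$
which proves \eqref{one}. When \eqref{one} is summed over $\ell$, the $j$th term occurs $m-j+1$ times, and $\sum_j(s_{j-1}-s_j)\le1$. \hfill$\square$

Let $M=\sup_vf_a(v)$, which is finite by Condition 2, and let $\kappa$ be the total variation of $K$ on $\mathbb R$. Note that $\kappa\ge2\sup K\ge1$. From here on the subjects carry their original labels unless we say otherwise.

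\begin{lemma}\label{kernel}
Let $(X_i,V_i)$ be i.i.d.\ with $0\le X_i\le1$, and put $\G(g)=\sum_{i=1}^m\{X_ig(V_i)-\E[X_ig(V_i)]\}$. If $mh\ge\log m\ge1$, then on an event of probability at least $1-4/m$,
$$
\sup_{v\in[0,1]}|\G(k_v)|\le4\kappa(M+1)\sqrt{mh\log m}.
$$
\end{lemma}

{\it Proof.} Let $W(x)$ be the variation of $K$ on $(-\infty,x]$, let $v_j=j/m$, and put
$$
\omega_j(u)=W\Big(\frac{u-v_{j-1}}h\Big)-W\Big(\frac{u-v_j}h\Big),\qquad 1\le j\le m.
$$
Since $W$ increases from $0$ to $\kappa$, Fubini's theorem gives $\int\omega_j=\kappa/m$. For $v\in[v_{j-1},v_j]$ we have $|k_v-k_{v_j}|\le\omega_j$, and hence
\begin{equation}\label{grid}
|\G(k_v)|\le|\G(k_{v_j})|+|\G(\omega_j)|+2M\kappa.
\end{equation}
Let $g$ be any of the $2m$ functions $k_{v_j}/\kappa$ and $\omega_j/\kappa$. Then $0\le g\le1$ and $\int g\le h$, so $X_ig(V_i)$ has variance at most $Mh$. Take $\lambda=\sqrt{\log m/(mh)}\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E e^{\pm\lambda\G(g)}\le e^{\lambda^2Mmh}=m^M$. By Markov's inequality,
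$$
\PP\big\{|\G(g)|>(M+2)\sqrt{mh\log m}\big\}\le2m^{-2}.
$$
A union bound over the $2m$ functions and \eqref{grid} finish the proof. \hfill$\square$

{\it Proof of Theorem \ref{th1}.} Define
\begin{align*}
D(v)&=\sum_iw_ik_v(V_i),& R(v)&=\sum_iw_i\{T_i-\bar\tau_a(v)\}k_v(V_i),\\
\widehat D(v)&=\sum_i\widehat w_ik_v(V_i),& Q(v)&=\sum_id_ik_v(V_i).
\end{align*}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\sum_i|\widehat w_i-w_i|\,k_v(V_i)\le\sqrt{Q(v)\widehat D(v)}.
\end{equation}
Since $T_i$ and $\bar\tau_a(v)$ lie in $[0,L]$, it follows that, whenever $\widehat D(v)>0$,
\begin{equation}\label{master}
\bigg|\widehat\tau_a(v)-\bar\tau_a(v)-\frac{R(v)}{\widehat D(v)}\bigg|\le L\sqrt{\frac{Q(v)}{\widehat D(v)}}.
\end{equation}
We bound $Q$, $R$ and $\widehat D$ uniformly over $[0,1]$. By Lemma \ref{weights}, $\sup Q\le\kappa\sum_id_i=O_p(1)$. The definition of $\bar\tau_a$ gives $\E R(v)=0$. So Lemma \ref{kernel}, applied to $X_i=\smin w_i$ and to $X_i=\smin w_iT_i/L$, yields
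\begin{equation}\label{dev}
\sup|D-\E D|+\sup|R|=O_p\big(\sqrt{mh\log m}\big)=o_p(mh).
\end{equation}
For $h\le1/2$, the symmetry of $K$ gives $\E D(v)\ge mhf_{\min}/2$. Moreover $\widehat w_i\ge\Delta_i\ge\smin w_i$, so that $\widehat D\ge\smin D$. Hence, with probability tending to one,
\begin{equation}\label{den}
\inf\widehat D\ge\smin f_{\min}\,mh/4.
\end{equation}
Inserting these bounds in \eqref{master}, for both groups, proves \eqref{stoch}.

It remains to bound the bias. The derivative $\partial_vf_a(t,v)$ is bounded and is continuous in $v$, so $f_a(v)=\int_0^Lf_a(t,v)dt$ is continuously differentiable. By Taylor's formula and $\int xK(x)dx=0$, uniformly in $v\in[h,1-h]$,
\begin{equation}\label{bias}
\bar\tau_a(v)-\tau_a(v)=\frac{\int_{-1}^1\{\tau_a(v+hx)-\tau_a(v)\}f_a(v+hx)K(x)dx}{\int_{-1}^1 f_a(v+hx)K(x)dx}=h^2\beta_a(v)+o(h^2).
\end{equation}
As $\beta_a$ is bounded, \eqref{rate} follows. \hfill$\square$

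{\it Proof of Theorem \ref{th2}.} Fix $v\in(0,1)$. We first show that $Q(v)=o_p(1)$. Let $\mu$ be the law of $C$. Let $H(t)$ be the average of $k_v(V_i)$ over the subjects with $T_i>t$, or zero if there are none. In the labeling of Lemma \ref{weights}, these subjects are $j,\dots,m$ when $t\in[T_{j-1},T_j)$, and this interval has $\mu$-measure $s_{j-1}-s_j$. Multiplying \eqref{one} by $k_v(V_\ell)$, summing over $\ell$ and taking expectations therefore gives
$$
\E Q(v)\le\smin^{-3}\int\E H(t)\,\mu(dt).
$$
If $\PP(T>t)=0$, then $\E H(t)=0$. Otherwise, condition on the set $\{i:T_i>t\}$ in the original labeling to get
$$
\E H(t)\le\E[k_v(V)\mid T>t]\le Mh/\PP(T>t)\longrightarrow0.
$$
Since $H\le\kappa$, dominated convergence gives $\E Q(v)\to0$.

By \eqref{dev} and the continuity of $f_a$, we have $D(v)/(mh)\to f_a(v)$ in probability. By \eqref{cs} and \eqref{den}, $D(v)/\widehat D(v)\to1$ in probability. Thus \eqref{master} becomes
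$$
\sqrt{mh}\,\{\widehat\tau_a(v)-\bar\tau_a(v)\}=\frac{R(v)/\sqrt{mh}}{f_a(v)+o_p(1)}+o_p(1).
$$
The numerator is a sum of i.i.d.\ centered variables, each bounded by $L\kappa/(\smin\sqrt{mh})\to0$. Its variance is
$$
\int_{-1}^1\int_0^L\frac{\{t-\bar\tau_a(v)\}^2f_a(t,v+hx)}{S_a(t)}\,K^2(x)\,dt\,dx\longrightarrow\nu_1f_a^2(v)\sigma_a^2(v).
$$
Dominated convergence applies here because Condition 1(iv) and continuity force $f_a(t,\cdot)\equiv0$ for almost every $t$ with $S_a(t)\le\smin$. By the Lindeberg central limit theorem and Slutsky's lemma,
$$
\sqrt{mh}\,\{\widehat\tau_a(v)-\bar\tau_a(v)\}\stackrel{d}{\longrightarrow}N(0,\nu_1\sigma_a^2(v)).
$$
The groups are independent and $n_1/n\to\pi$, which gives the first assertion. The second follows from \eqref{bias}, since $\sqrt{nh}\,o(h^2)\to0$ when $nh^5=O(1)$. \hfill$\square$

\end{document}
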